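# A Short Proof That the Single Allocation Problem with Three or More Fixed Hubs Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of linking each nonhub node of a network to one of $p$ fixed, fully interconnected hubs at minimum total flow cost. Sohn and Park showed that it is NP-hard for every fixed $p\ge 3$. Their proof rests on the hardness of the 3-terminal cut problem, which Dahlhaus et al. obtained from the maximum cut problem with a weighted gadget of eighteen edges. This paper gives a direct transformation from the vertex cover problem. After the edges of the given graph are subdivided, each edge is represented by a tree of four unit flows joining three hubs, and the optimal cost is found by counting. The proof treats all $p\ge3$ at once, and its only outside ingredient is the NP-hardness of vertex cover. It also yields the NP-hardness of the $p$-terminal cut problem for every fixed $p\ge 3$.

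## 1. INTRODUCTION

In the hub location model of O'Kelly [11], the traffic between two nodes is routed through fully interconnected hubs, and every other node is served by a single hub. Once the hubs have been placed, it remains to decide which hub serves each node so that the total transportation cost is as small as possible. This is the single allocation problem with fixed hubs, and the present paper concerns its complexity.

Sohn and Park [13] solved the problem in polynomial time for two hubs. They later proved that it is NP-hard for every fixed number $p\ge3$ of hubs [14, Theorem 1]. Iwasa et al. [7] gave approximation algorithms and related the problem to the metric labeling problem of Kleinberg and Tardos [10].

The proof in [14] identifies the 3-terminal cut problem as a special case of single allocation. The difficulty therefore lies in the theorem of Dahlhaus et al. [4] that this cut problem is NP-hard. They start from the unweighted maximum cut problem and replace each edge by a weighted gadget with nine vertices and eighteen edges. Karzanov [9] extended that method to other distances between the terminals, and Hirai and Mizutani [6] extended it to directed distances. The combination of [4] and [14] is the simplest earlier proof known to us.

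The purpose of this paper is to give a simpler proof which assumes nothing about cut problems. To a graph $G=(V,E)$ with a given proper 3-coloring we attach an allocation problem whose nonhub nodes are the vertices of $G$. We show that its optimal cost is

$$2|E|+\tau(G),$$

where $\tau(G)$ is the minimum size of a vertex cover. The argument rests on the fact that two edges must be removed from a tree to separate three of its nodes.

Several ingredients have precedents. The subdivision that makes a graph 3-colorable is due to Poljak [12], and we include its proof. The idea of tying each node to two of three terminals is present in the gadget of [4]. Vertex cover was used by Garg et al. [5] for the version of the terminal cut problem in which nodes are deleted, and vertex cover in 3-partite graphs was used by Bérczi et al. [1] for a directed cut problem. Bertsimas et al. [2] connected terminal cuts with independent sets in a study of linear programming relaxations. What is new here, to our knowledge, is the four-edge tree and the resulting formula for the optimal cost.

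Section 2 formulates the problem and contains the whole proof. Section 3 derives the hardness of the terminal cut problem and compares the transformation with that of [4]. Section 4 concludes. The Appendix, which is not needed for the main theorem, adapts the proof to three hubs whose inter-hub costs satisfy the strict triangle inequalities.

## 2. FORMULATION AND THE COMPLEXITY OF THE PROBLEM

An instance is described by the following nonnegative data.

- $N=\{1,\dots,n\}$: the nodes.
- $H=\{1,\dots,p\}$: the hubs.
- $N_0=N-H$: the nonhub nodes.
- $v_{ij}$: the total flow between nodes $i$ and $j$, for $i<j$.
- $\mu_i$: the total flow having node $i$ as one of its ends.
- $c_{ik}$: the cost per unit of flow between nonhub node $i$ and hub $k$.
- $d_{km}=d_{mk}$: the cost per unit of flow between hubs $k$ and $m$, with $d_{kk}=0$.

An *allocation* is a map $a:N\to H$ with $a(k)=k$ for every hub $k$. The single allocation problem asks for an allocation minimizing

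$$z(a)=\sum_{i\in N_0}\mu_i\,c_{i,a(i)}+\sum_{i<j}v_{ij}\,d_{a(i),a(j)}. \tag{1}$$

For $p=3$ this is the program (QIP) of [14], whose variable $x_{ik}$ equals 1 exactly when $a(i)=k$.

In this section we take $c_{ik}=0$ for all $i,k$ and $d_{km}=1$ for all $k\ne m$. We specify the flows by a list of node pairs, called *unit flows*, and let $v_{ij}$ be the number of times that $\{i,j\}$ is listed. A unit flow $\{i,j\}$ is *cut* by $a$ if $a(i)\neq a(j)$. Then $z(a)$ is the number of unit flows that are cut.

A *vertex cover* of a simple graph $G=(V,E)$ is a set of vertices containing an end of every edge. Karp [8] proved that it is NP-complete to decide, given $G$ and an integer $b$, whether $\tau(G)\le b$. For $C\subseteq V$, let $u_G(C)$ be the number of edges with no end in $C$. We use the standard identity

$$\tau(G)=\min_{C\subseteq V}\ \bigl(|C|+u_G(C)\bigr). \tag{2}$$

It holds because adding one end of each uncovered edge turns $C$ into a cover, while $u_G(C)=0$ for a minimum cover.

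**Lemma 1** (Poljak [12]). *Let $G$ be obtained from a graph $F$ by replacing every edge $ij$ by a path $i,s,t,j$ with two new vertices. Then $G$ has a proper 3-coloring that can be found in linear time, and $\tau(G)=|E(F)|+\tau(F)$.*

**Proof.** Give color 1 to the old vertices, and colors 2 and 3 to the two new vertices of each path.

Fix the set $C$ of old vertices that a cover of $G$ is to contain. Each path $i,s,t,j$ needs a new vertex for its middle edge. One is enough if $i\in C$ (take $t$) or $j\in C$ (take $s$), and otherwise both are needed. The smallest such cover thus has $|C|+|E(F)|+u_F(C)$ vertices. Minimize over $C$ and apply (2). $\square$

**Theorem 1.** *For every fixed $p\ge3$, the single allocation problem with $p$ fixed hubs is NP-hard. This holds even if all $c_{ik}$ are 0, all inter-hub costs are 1, and all flows are integers between 0 and $n$.*

**Proof.** By Karp's theorem and Lemma 1, it is NP-hard to compute $\tau(G)$ for a simple graph $G=(V,E)$ given with a proper coloring $\chi:V\to\{1,2,3\}$. We identify the colors with hubs 1, 2, 3, and read $k+1$ and $k+2$ cyclically in $\{1,2,3\}$. Of two distinct colors, exactly one follows the other. Hence every edge can be written uniquely as $ij$ with $\chi(i)=k$ and $\chi(j)=k+1$ for some $k$, and we always write it so.

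Let $N_0=V$, and list the following unit flows.

i) For each vertex $i$, the flow $\{i,\chi(i)\}$.

ii) For each edge $ij$, the four flows

$$\{i,k\},\qquad \{i,k+1\},\qquad \{i,j\},\qquad \{j,k+2\}. \tag{3}$$

The flows (3) form a tree $T_{ij}$ whose leaves are hubs 1, 2, 3 (Fig. 1).

```
   hub k ------- i ------- j ------- hub k+2
                 |
              hub k+1
```

*Fig. 1. The tree $T_{ij}$ for an edge with $\chi(i)=k$ and $\chi(j)=k+1$.*

The construction takes polynomial time. A pair containing the vertex $i$ is listed at most $1+\deg(i)\le n$ times. It therefore suffices to prove that

$$\min_a z(a)=2|E|+\tau(G). \tag{4}$$

*Lower bound.* Let $a$ be any allocation to the $p$ hubs, and put $C=\{i\in V: a(i)\ne\chi(i)\}$. Exactly $|C|$ flows of type i) are cut. At least two flows of each tree are cut, since deleting the cut flows separates its three hubs from one another. If neither $i$ nor $j$ is in $C$, then $a(i)=k$ and $a(j)=k+1$, so the last three flows in (3) are all cut. By (2),

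$$z(a)\ \ge\ |C|+2|E|+u_G(C)\ \ge\ 2|E|+\tau(G).$$

*Upper bound.* Let $C$ be a minimum vertex cover. Put $a(i)=\chi(i)+1$ for $i\in C$ and $a(i)=\chi(i)$ for $i\in V-C$. Again, exactly $|C|$ flows of type i) are cut.

Consider a tree $T_{ij}$. Since $a(i)$ is $k$ or $k+1$, one of the first two flows in (3) is not cut. If $j\in C$, then $a(j)=k+2$, and the fourth flow is not cut. If $j\notin C$, then $i\in C$, so $a(i)=k+1=a(j)$, and the third flow is not cut. Thus at most two flows of each tree are cut, and $z(a)\le 2|E|+\tau(G)$. $\square$

Informally, a node pays one unit for leaving the hub of its color, and an edge pays one extra unit if neither of its ends leaves. These are the two terms of (2).

The zero costs are only a convenience. Taking every $c_{ik}=1$ adds the constant $\sum_{i\in N_0}\mu_i$ to (1), so the problem is also NP-hard when every link has cost 1 per unit of flow.

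## 3. RELATION TO THE TERMINAL CUT PROBLEM

In the $p$-terminal cut problem, we are given a graph with positive edge weights and $p$ terminals. We seek an edge set of minimum weight whose removal leaves the terminals in distinct components. Its hardness, which is the starting point of [14], now follows from Theorem 1.

**Corollary 1** (Dahlhaus et al. [4]). *The $p$-terminal cut problem is NP-hard for every fixed $p\ge3$.*

**Proof.** We use the correspondence of [14] in the other direction. Take an instance as in Theorem 1. Regard the hubs as terminals and each pair with $v_{ij}>0$ as an edge of weight $v_{ij}$.

The edges cut by an allocation $a$ separate the terminals and have weight $z(a)$. Conversely, suppose that removing an edge set $S$ separates the terminals. Allocate each remaining component to the hub it contains, or to hub 1 if it contains none. This allocation cuts only edges of $S$. Hence the two optimal values are equal. $\square$

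We now compare the two proofs. The gadget of [4] consists of three terminals, the two ends of an edge of the maximum cut instance, and four auxiliary vertices. Twelve of its edges have weight 4 and six have weight 1. For each placement of the two ends, one must determine or bound the least cost over all placements of the auxiliary vertices. This cost is 27 when the ends are split between terminals 1 and 2. It is 28 when both lie with terminal 1 or both with terminal 2, and at least 28 otherwise.

In Section 2, this analysis is replaced by the inspection of a path with three edges and a tree with four edges. No weights have to be chosen. There is also no need to show that an optimal solution keeps each node at one of its two intended hubs, because the lower bound holds for every allocation. For the same reason, the case $p>3$ needs no separate treatment.

Our construction also accounts for the shape of the earlier gadget. If $G$ is a 6-cycle colored $1,2,3,1,2,3$, the unit flows form the graph of that gadget, with weight 2 in place of 4. The two states of the gadget correspond to the two minimum vertex covers of the cycle. If $G$ is a triangle, we obtain the six-node integrality gap example of Călinescu et al. [3], and (4) gives its optimal value $2\cdot3+2=8$.

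## 4. CONCLUDING REMARKS

We have proved the theorem of Sohn and Park, for every fixed $p\ge3$, directly from the NP-hardness of vertex cover. The instances have the same cost structure as theirs, namely zero costs between nonhub nodes and hubs and equal costs between hubs. The flows are integers bounded by the number of nodes, so the hardness holds in the strong sense.

Combining Lemma 1 with (4), a graph $F$ with $q$ vertices and $e$ edges gives an instance with $q+2e$ nonhub nodes, $q+14e$ units of flow, and optimal cost $7e+\tau(F)$. The bound $p\ge3$ cannot be lowered unless P = NP, in view of [13].

## APPENDIX

The three-hub model of [14] allows any positive inter-hub costs that satisfy the strict triangle inequalities. The problem is NP-hard for each fixed rational choice of such costs. This is a special case of Karzanov's theorem on nonmodular metrics [9] (see also [6, Theorem 1.1]). We show that it follows from the same trees, with suitable amounts of flow.

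**Proposition A.** *Let $p=3$, and fix positive rational costs $d_{12},d_{13},d_{23}$, each smaller than the sum of the other two. The single allocation problem with these inter-hub costs is NP-hard, even if all $c_{ik}$ are 0.*

**Proof.** Put $r_k=(d_{k,k+1}+d_{k,k+2}-d_{k+1,k+2})/2$. Then $r_k>0$ and $d_{km}=r_k+r_m$ for $k\ne m$. Put $w_k=1/r_{k+1}+1/r_{k+2}$. For every hub $h$,

$$\sum_{m} d_{hm}w_m=r_h(w_{h+1}+w_{h+2}-w_h)+\sum_m r_mw_m=2+\sum_m r_mw_m. \tag{A-1}$$

Call this value $K$. It does not depend on $h$.

Let $G$ and $\chi$ be as in the proof of Theorem 1. We modify the two types of flows as follows.

i) The matrix $D=(d_{hm})$ has determinant $2d_{12}d_{13}d_{23}\neq0$. For each color $k$, there is thus a rational vector $y^k$ such that $Dy^k$ has entry 0 in position $k$ and entry 1 in the other two positions. Add a rational multiple of $w$ to $y^k$ to make it nonnegative. By (A-1), this adds the same constant $L_k$ to all entries of $Dy^k$. Give each vertex $i$ of color $k$ a flow of amount $y^k_m$ to each hub $m$. These flows cost $L_k$ if $a(i)=k$, and $L_k+1$ otherwise.

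ii) Give the four flows in (3) the amounts $w_k$, $w_{k+1}$, $w_{k+2}$, $w_{k+2}$, in this order. By (A-1), the tree $T_{ij}$ costs

$$K+w_{k+2}\bigl(d_{a(i),a(j)}+d_{a(j),k+2}-d_{a(i),k+2}\bigr).$$

This is at least $K$ by the triangle inequality, and it equals $K$ if $a(j)=k+2$ or $a(j)=a(i)$. If $a(i)=k$ and $a(j)=k+1$, it equals $K+2w_{k+2}r_{k+1}\ge K+1$.

Let $B=K|E|+\sum_{i\in V}L_{\chi(i)}$. For any allocation $a$, with $C=\{i\in V:a(i)\neq\chi(i)\}$, we obtain

$$z(a)\ge B+|C|+u_G(C)\ge B+\tau(G).$$

The allocation built from a minimum cover in the proof of Theorem 1 has $a(j)=k+2$ or $a(j)=a(i)$ on every edge, so it costs exactly $B+\tau(G)$. The optimal cost therefore determines $\tau(G)$. All the amounts used are fixed rational numbers, so the transformation is polynomial. $\square$

## REFERENCES

[1] K. Bérczi, K. Chandrasekaran, T. Király, E. Lee, and C. Xu, Global and fixed-terminal cuts in digraphs, arXiv:1612.00156 (2016).

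[2] D. Bertsimas, C.-P. Teo, and R. Vohra, Analysis of LP relaxations for multiway and multicut problems, *Networks* 34 (1999), 102–114.

[3] G. Călinescu, H. Karloff, and Y. Rabani, An improved approximation algorithm for multiway cut, *J. Comput. System Sci.* 60 (2000), 564–574.

[4] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, The complexity of multiterminal cuts, *SIAM J. Comput.* 23 (1994), 864–894.

[5] N. Garg, V. V. Vazirani, and M. Yannakakis, Multiway cuts in node weighted graphs, *J. Algorithms* 50 (2004), 49–61.

[6] H. Hirai and R. Mizutani, Minimum 0-extension problems on directed metrics, arXiv:2006.00153 (2020).

[7] M. Iwasa, H. Saito, and T. Matsui, Approximation algorithms for the single allocation problem in hub-and-spoke networks and related metric labeling problems, *Discrete Appl. Math.* 157 (2009), 2078–2088.

[8] R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations*, R. E. Miller and J. W. Thatcher (Editors), Plenum, New York, 1972, 85–103.

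[9] A. V. Karzanov, Hard cases of the multifacility location problem, *Discrete Appl. Math.* 143 (2004), 368–373.

[10] J. Kleinberg and É. Tardos, Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields, *J. ACM* 49 (2002), 616–639.

[11] M. E. O'Kelly, A quadratic integer program for the location of interacting hub facilities, *European J. Oper. Res.* 32 (1987), 393–404.

[12] S. Poljak, A note on stable sets and colorings of graphs, *Comment. Math. Univ. Carolinae* 15 (1974), 307–309.

[13] J. Sohn and S. Park, A linear program for the two-hub location problem, *European J. Oper. Res.* 100 (1997), 617–622.

[14] J. Sohn and S. Park, The single allocation problem in the interacting three-hub network, *Networks* 35 (2000), 17–25.
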